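\documentclass[format=acmsmall, review=false, nonacm]{acmart}
\usepackage{booktabs}
\usepackage{amsmath}

\title{Single-Peaked Jump Schelling Games on Regular Graphs with One Vacancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a Single-Peaked Jump Schelling Game, agents of two types occupy nodes of a graph and jump to empty nodes. Each agent would like a fraction $\Lambda$ of her neighborhood to be of her own type. Improving jumps are known to cycle for every peak $\Lambda$, and it is NP-hard to decide if they can lead to an equilibrium. We ask which peaks guarantee convergence on regular graphs when only one node is empty.

The answer depends on an arithmetic property of the peak. For $\delta\ge2$, all games on $\delta$-regular graphs with one empty node converge if and only if $\Lambda\le\frac1{\delta-1}$, or $\Lambda\ge1-\frac1\delta$, or $\Lambda$ is one of $\frac12,\frac23,\frac34,\dots$. In these cases the number of improving jumps is at most five times the number of edges. For $\Lambda=\frac12$ this corrects a statement in the literature. For every other combination of degree and peak, we construct a state from which no equilibrium can be reached. Finally, we fix any peak outside $\{\frac12,\frac23,\frac34,\dots\}$ and any sufficiently large $\delta$, and we show that deciding if an equilibrium can be reached is PSPACE-complete on $\delta$-regular graphs with one empty node.
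\end{abstract}

\maketitle

\section{Introduction}

Schelling's model~\cite{Sch71} explains residential segregation as the outcome of many individual relocations. In its game-theoretic versions, the city is a graph and each agent evaluates her node by the types of her neighbors. Motivated by surveys in which residents favor mixed neighborhoods, Bil\`o et al.~\cite{BBLM22} studied agents whose utility is highest at some fraction $\Lambda\in(0,1)$ of same-type agents. Their agents swap locations. Friedrich, Lenzner, Molitor, and Seifert~\cite{FLMS23} introduced the version in which agents jump to empty nodes. They found improving response cycles for every peak, and they proved that it is NP-hard to decide if improving jumps can guide the agents to an equilibrium.

Their cycles carry over to regular graphs for a simple reason: agents ignore empty nodes, so a graph can be made regular by adding empty nodes. This step is not available if housing is scarce. In the extreme case there is a single vacancy, and each jump fills the node that the previous jump has freed. For this case, the analysis of the dynamics from arbitrary states in~\cite{FLMS23} covers only the peak $\frac12$. We therefore ask:
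\begin{quote}
\emph{For which peaks does a single vacancy in a regular graph always come to rest?}
\end{quote}
Related games suggest that the answer should be a threshold. We show that it is not. The peaks that work for all degrees are exactly those for which the ideal neighborhood contains a \emph{whole number} of same-type agents per agent of the other type.

\paragraph{\textbf{Model}}
We use the model of~\cite{FLMS23}. A \emph{game} $(G,r,b,\Lambda)$ consists of a connected simple graph $G=(V,E)$, a peak $\Lambda\in(0,1)$, and $r$ red and $b$ blue agents, where $r\ge b\ge1$. The two colors have the same preferences, so $r\ge b$ is only a naming convention, and we ignore it in our constructions. A \emph{strategy profile} $\sigma$ places the agents on distinct nodes and leaves $e=|V|-r-b\ge1$ nodes empty. If $e=1$, we call the empty node the \emph{vacancy}. An occupied node has the color of its agent.

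The \emph{closed neighborhood} of an agent consists of herself and the agents on adjacent nodes. If a fraction $f$ of it has her color, then her utility is $p(f)$. The function $p$ satisfies $p(0)=0$, is strictly increasing on $[0,\Lambda]$, and satisfies $p(f)=p(\mu(1-f))$ for $f\in[\Lambda,1]$, where
\[
\mu=\frac{\Lambda}{1-\Lambda}.
\]
We call the peak \emph{integral} if $\mu$ is an integer, i.e., if $\Lambda=\frac m{m+1}$ for an integer $m\ge1$.

A \emph{jump} moves one agent to any empty node. It is \emph{improving} if it strictly increases her utility. A profile without improving jumps is a \emph{Nash Equilibrium} (NE). A game has the \emph{finite improvement property} (FIP) if every sequence of improving jumps is finite. It is \emph{weakly acyclic} if from every profile some sequence of improving jumps leads to a NE. In the problem \textsc{Reach-NE}, we are given a game and a profile $\sigma_0$, and we have to decide if some sequence of improving jumps leads from $\sigma_0$ to a NE.

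\paragraph{\textbf{Related Work}}
For monotone utilities with a tolerance threshold $\tau$, Chauhan et al.~\cite{CLM18} proved that jump dynamics converge on rings. Echzell et al.~\cite{E19} showed that convergence on $\delta$-regular graphs has a sharp threshold at $\tau=\frac2\delta$. Agarwal et al.~\cite{A21} and Kreisel et al.~\cite{KBFN22} studied the existence of equilibria for $\tau=1$ and its complexity. For single-peaked swap games, Bil\`o et al.~\cite{BBLM22} again found a threshold: the FIP holds on almost regular graphs, whose degrees differ by at most one, if $\Lambda\le\frac12$, whereas for $\Lambda>\frac12$ even a ring may have no equilibrium. Zeiler~\cite{Z25} obtained thresholds on the peak for resource selection games.

A single empty node is known to help for other utility functions. Narayanan et al.~\cite{NSV23} proved the FIP on regular graphs with $e=1$ for agents who maximize the fraction of neighbors of other types. For agents who maximize the number of other types around them, $e=1$ gives the FIP on all graphs~\cite{NOTV25}.

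Closest to our work is~\cite{FLMS23}, which we cite with the numbering of its arXiv version. It shows that \textsc{Reach-NE} is NP-hard for every rational peak, using irregular graphs with many empty nodes. For $e=1$, it proves convergence on rings if $\Lambda=\frac12$ (Theorem~2.4) and the existence of NE on $\delta$-regular graphs if $\Lambda\ge\frac12$ and $r\ge\delta$ (Theorem~3.8). Its Theorem~2.3 states that the FIP fails for $\Lambda=\frac12$ on regular graphs with $e=1$. However, the cycle in that proof uses an irregular graph. Its first jump changes the size of the mover's closed neighborhood from $7$ to $6$, which is impossible on a regular graph with one vacancy. Adding empty nodes yields regularity but gives up $e=1$. We show that no cycle exists if both restrictions are imposed.

\paragraph{\textbf{Our Contribution}}
For $\delta\ge2$, let
\[
S_\delta=\Big\{\Lambda\in(0,1)\ \Big|\ \Lambda\le\tfrac1{\delta-1},\ \text{ or $\Lambda$ is integral, \ or }\ \Lambda\ge1-\tfrac1\delta\Big\}.
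\]
For example, $S_8=(0,\frac17]\cup\{\frac12,\frac23,\frac34,\frac45,\frac56,\frac67\}\cup[\frac78,1)$. Our main result answers the question above for every degree.

\begin{theorem}\label{thm:main}
For $\delta\ge2$ and $\Lambda\in(0,1)$, the following are equivalent.
\begin{enumerate}
\item $\Lambda\in S_\delta$.
\item In every game with peak $\Lambda$ and $e=1$ on a $\delta$-regular graph, every sequence of improving jumps has length at most $5|E|$.
\item Every such game has the FIP.
\item Every such game is weakly acyclic.
\end{enumerate}
\end{theorem}

In particular, for integral peaks the dynamics with one vacancy converge on all regular graphs, including toroidal grids. As in~\cite{BBLM22,CLM18,E19,NSV23}, our potential functions count monochromatic edges. The new ingredient is a term that depends only on the neighborhood of the vacancy and that pays for jumps which move the edge count in the wrong direction. This term is quadratic for $\Lambda=\frac12$ and a sum over a geometric progression for the other integral peaks. Regularity is essential: in contrast to the swap game, the FIP fails on almost regular graphs with $e=1$ for $\Lambda=\frac12$, and also for every other integral peak.

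At non-integral peaks, an agent's ranking of two neighborhood compositions can depend on whether she moves next door or further away. We use this effect first to trap the dynamics and then to simulate computation.

\begin{theorem}\label{thm:pspace}
For every non-integral peak $\Lambda$ there is a $\delta_0$ such that, for every fixed $\delta\ge\delta_0$, \textsc{Reach-NE} is PSPACE-complete for games with peak $\Lambda$ and $e=1$ on $\delta$-regular graphs.
\end{theorem}

Together, the theorems give a dichotomy for regular graphs with one vacancy. If the peak is integral, the agents quickly reach a NE without any coordination. For every other peak, it is PSPACE-complete to decide if they can be guided to one. Both theorems hold for all functions $p$ that the model admits.

\section{Game Dynamics}\label{sec:dynamics}

In this section we prove Theorem~\ref{thm:main}. Unless stated otherwise, $G$ is $\delta$-regular with $\delta\ge2$, and $e=1$. Note that $|E|\ge\frac{\delta(\delta+1)}2\ge3$.

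Consider an agent whose closed neighborhood contains $a$ agents of her color and $o$ agents of the other color. We call $\min\{a,\mu o\}$ her \emph{score}. Since $f\le\mu(1-f)$ holds if and only if $f\le\Lambda$, her utility on any graph is
\begin{equation}\label{eq:utility}
p\Big(\frac{\min\{a,\mu o\}}{a+o}\Big),
\end{equation}
and the argument of $p$ lies in $[0,\Lambda]$. A jump from $u$ to $v$ is \emph{short} if $u$ and $v$ are adjacent and \emph{long} otherwise. It has \emph{type} $(j',j)$ if $j$ neighbors of $v$ have the mover's color before the jump and $j'$ neighbors of $u$ have her color after the jump. For $0\le j\le\delta$, let
\[
s_0(j)=\min\{j,\ \mu(\delta-j)\}\qquad\text{and}\qquad s_1(j)=\min\{j+1,\ \mu(\delta-j)\}.
\]
Let $M(\sigma)$ be the number of edges that join two agents of the same color.

\begin{lemma}\label{lem:score}
A jump is improving if and only if it increases the mover's score. A long jump of type $(j',j)$ changes her score from $s_1(j')$ to $s_1(j)$. A short jump of type $(j',j)$ has $j',j\ge1$ and changes her score from $s_0(j')$ to $s_0(j)$. In both cases, $M$ changes by $j-j'$.
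\end{lemma}
\begin{proof}
In a long jump, the mover has $\delta$ adjacent agents before and after the jump, of which $j'$ and $j$, respectively, have her color. In a short jump, she has $\delta-1$ adjacent agents before and after the jump, of which $j'-1$ and $j-1$, respectively, have her color. This gives the scores and the change of $M$. In both cases the denominator in~\eqref{eq:utility} stays the same.
\end{proof}

\subsection{Peaks that Guarantee Convergence}

Let $\rho(\sigma)$ be the number of red neighbors of the vacancy. All our potential functions have the following form.

\begin{lemma}\label{lem:potential}
Let $\kappa\in\{-1,1\}$, and let $g$ be a function on $\{0,\dots,\delta\}$ or on $\{1,\dots,\delta-1\}$ with $g(j)=g(\delta-j)$. Define
\[
h(j)=\kappa j+g(j)\qquad\text{and}\qquad\Psi(\sigma)=\kappa M(\sigma)-g(\rho(\sigma)).
\]
A jump of type $(j',j)$ with $j'$ and $j$ in the domain of $g$ changes $\Psi$ by $h(j)-h(j')$.
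\end{lemma}
\begin{proof}
By the symmetry of $g$, the value $g(\rho)$ equals $g(j)$ before the jump and $g(j')$ after it, whichever color the mover has. By Lemma~\ref{lem:score}, $\kappa M$ changes by $\kappa(j-j')$.
\end{proof}

For an integral peak with $\mu=m$, short and long jumps follow a common ranking. Indeed, let
\[
\bar s(j)=\min\{j+\tfrac12,\ m(\delta-j)\}.
\]
As $m(\delta-j)$ is an integer, we have $s_0=\lfloor\bar s\rfloor$ and $s_1=\lceil\bar s\rceil$. Hence,
\begin{equation}\label{eq:common}
\text{every improving jump of type $(j',j)$ satisfies }\ \bar s(j')<\bar s(j).
\end{equation}
It remains to represent this ranking as the sum of a linear and a symmetric function. We start with the simplest case.

\begin{theorem}\label{thm:half}
On regular graphs with $e=1$ and $\Lambda=\frac12$, every sequence of improving jumps has length at most $2|E|$.
\end{theorem}
\begin{proof}
Let $\kappa=-1$ and $g(j)=2j(\delta-j)$. With $c=\frac\delta2-\frac14$, we have
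\[
\bar s(j)=c+\tfrac12-|j-c|\qquad\text{and}\qquad h(j)=2c^2-2(j-c)^2 .
\]
By~\eqref{eq:common} and Lemma~\ref{lem:potential}, every improving jump increases $\Psi=-M-2\rho(\delta-\rho)$. This function takes integer values between $-|E|-\frac{\delta^2}2\ge-2|E|$ and $0$.
\end{proof}

For the other integral peaks, the edge count enters with the opposite sign.

\begin{theorem}\label{thm:integral}
Let $\Lambda=\frac m{m+1}$ for an integer $m\ge2$, or let $\Lambda\ge1-\frac1\delta$. On $\delta$-regular graphs with $e=1$, every sequence of improving jumps has length at most $5|E|$.
\end{theorem}
\begin{proof}
If $\Lambda\ge1-\frac1\delta$, then $\mu\ge\delta-1$. Thus, $s_0$ and $s_1$ are non-decreasing on $\{0,\dots,\delta-1\}$ and vanish at $\delta$. It follows that~\eqref{eq:common} holds if we define $\bar s$ with $m=\delta$. So in both cases~\eqref{eq:common} holds for an integer $m\ge2$, and we use nothing else about the peak.

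For integers $z\ge1$, define
\[
\gamma(z)=\sum_{i\ge0}\max\big\{0,\ \delta+\tfrac12-(m+1)m^iz\big\}\qquad\text{and}\qquad H(z)=z-\gamma(z).
\]
The function $\gamma$ is non-increasing, so $H(z+1)\ge H(z)+1$. Moreover,
\begin{equation}\label{eq:gamma}
\gamma(z)=\begin{cases}0&\text{if }(m+1)z>\delta,\\ \delta+\frac12-(m+1)z+\gamma(mz)&\text{if }(m+1)z\le\delta.\end{cases}
\end{equation}
If the sum has $c\ge1$ positive terms, then $\delta\ge3\cdot2^{c-1}\ge3c$. Each term is at most $\delta$, and hence $\gamma(z)\le\frac{\delta^2}3\le|E|$.

We apply Lemma~\ref{lem:potential} with $\kappa=1$ and $g(j)=-\gamma(j)-\gamma(\delta-j)$ on $\{1,\dots,\delta-1\}$. Since $m+1\ge3$, at most one of $\gamma(j)$ and $\gamma(\delta-j)$ is non-zero. Thus, $0\le\Psi\le2|E|$. Let $1\le j\le\delta-1$ and $y=\delta-j$.
\begin{itemize}
\item If $(m+1)y>\delta$, then $my\ge j+1$ and $\gamma(y)=0$. Hence, $\bar s(j)=j+\frac12$ and $h(j)=H(j)$.
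\item If $(m+1)y\le\delta$, then $my\le j$ and $\gamma(j)=0$. Hence, $\bar s(j)=my$, and~\eqref{eq:gamma} gives $h(j)=\delta-y-\gamma(y)=H(my)-\frac12$.
\end{itemize}
So $h(j)$ is the image of $\bar s(j)$ under the map that sends $z$ to $H(z)-\frac12$ and $z+\frac12$ to $H(z)$, for integers $z\ge1$. This map grows by at least $\frac12$ from each multiple of $\frac12$ to the next. By~\eqref{eq:common}, every improving jump with $j',j\in\{1,\dots,\delta-1\}$ therefore increases $\Psi$ by at least $\frac12$. There are at most $4|E|$ such jumps in a row.

It remains to consider a vacancy whose neighbors all have the same color. As observed in the proof of~\cite[Theorem~3.8]{FLMS23}, this situation persists. Indeed, $\bar s(\delta)=0$, $\bar s(0)=\frac12$, and $\bar s(j)\ge1$ for all other $j$. So an improving jump with $j\in\{0,\delta\}$ has type $(\delta,0)$. It again leaves a vacancy whose neighbors have the same color, and it decreases $M$ by $\delta$. In total, there are at most $4|E|+1+\frac{|E|}\delta\le5|E|$ jumps.
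\end{proof}

For very small peaks, the agents almost behave like the diversity-seeking agents of~\cite{NSV23}, and a small correction of the edge count suffices.

\begin{theorem}\label{thm:small}
On $\delta$-regular graphs with $e=1$ and $\Lambda\le\frac1{\delta-1}$, every sequence of improving jumps has length at most $3|E|$.
\end{theorem}
\begin{proof}
We have $\mu(\delta-2)\le1$. For $j\ge2$, this gives $s_0(j)=s_1(j)=\mu(\delta-j)$, which is decreasing in $j$. Each of $s_0(1)$, $s_1(0)$, and $s_1(1)$ is at least $\mu(\delta-2)$. Hence, every improving jump of type $(j',j)$ has $j<j'$, except possibly for long jumps of type $(0,1)$.

If these are not improving, then every improving jump decreases $M$. Otherwise, jumps of type $(1,0)$, which are long, are not improving. In this case, let $\kappa=-1$, $g(0)=g(\delta)=-\frac32$, and $g(j)=0$ for all other $j$. Then $h(1)>h(0)>h(2)>\dots>h(\delta)$, with gaps of at least $\frac12$. So every improving jump increases $\Psi\in[-|E|,\frac32]$ by at least $\frac12$, and there are at most $2|E|+3\le3|E|$ jumps.
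\end{proof}

For the peaks in $S_\delta$, we thus obtain equilibria without the condition $r\ge\delta$ of~\cite[Theorem~3.8]{FLMS23}.

\begin{corollary}\label{cor:existence}
Every game on a $\delta$-regular graph with $e=1$ and $\Lambda\in S_\delta$ has a NE, and for a fixed peak a NE can be computed in polynomial time.
\end{corollary}

\subsection{All Other Peaks}

We call a pair $(k,x)$ of positive integers \emph{critical} if
\[
k<\mu x<k+1 .
\]
Integral peaks have no critical pairs. If $(k,x)$ is critical and $k+x<\delta$, then
\begin{equation}\label{eq:conflict}
s_0(k)=k\ <\ s_0(\delta-x)=\mu x=s_1(\delta-x)\ <\ s_1(k)\le k+1 .
\end{equation}
So short jumps of type $(k,\delta-x)$ and long jumps of type $(\delta-x,k)$ are both improving. We now construct games in which nothing else can happen.

\begin{theorem}\label{thm:trap}
For $\delta\ge2$ and every peak $\Lambda\notin S_\delta$, there is a game with $e=1$ on a $\delta$-regular graph that is not weakly acyclic.
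\end{theorem}
\begin{proof}
As $\Lambda\notin S_\delta$, we have $\delta\ge3$ and $\frac1{\delta-2}<\mu<\delta-1$, and $\mu$ is not an integer. If $\mu<1$, let $k=1$ and $x=\lfloor1/\mu\rfloor+1$. If $\mu>1$, let $k=\lfloor\mu\rfloor$ and $x=1$. In both cases, $(k,x)$ is critical and $k+x<\delta$.

We construct a $\delta$-regular graph with a partition $V=R\cup B$. For $v\in R$, let $\sigma_v$ denote any profile in which $v$ is empty, the rest of $R$ is red, and $B$ is blue. The \emph{$R$-degree} of a node is its number of neighbors in $R$. A node of $R$ is \emph{low} if its $R$-degree is $k$ and \emph{high} if it is $\delta-x$. The high nodes and their low neighbors are \emph{active}. We will ensure the following.
\begin{enumerate}
\item[(i)] Every node of $R$ is low or high. If $\mu>1$, we also allow $R$-degrees strictly between $k$ and $\delta-x$.
\item[(ii)] There is a high node, every high node has a low neighbor, and no low node is adjacent to all high nodes.
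\item[(iii)] If $v$ is active, then no blue agent has an improving jump in $\sigma_v$.
\end{enumerate}
These properties suffice. Let $v$ be active. A red jump from $u$ to $v$ leads from $\sigma_v$ to $\sigma_u$, and its type consists of the $R$-degrees of $u$ and $v$. If $u$ is neither low nor high, then $\mu>1$ and the mover has a score of at least $\min\{k+1,\mu(x+1)\}=k+1$, so she does not improve. By~\eqref{eq:conflict}, the improving jumps are therefore exactly the short jumps from low nodes if $v$ is high, and the long jumps from high nodes if $v$ is low. By~(ii), such a jump exists, and after any such jump the vacancy is again active. Hence, no NE can be reached from $\sigma_v$.

Below we use that a $d$-regular graph on $N$ nodes exists whenever $N>d$ and $dN$ is even.

\smallskip\noindent\emph{Case $\mu<1$.}
Let $d=\delta-x\ge2$. The set $R$ induces $d+1$ disjoint stars with $d$ leaves each. The centers are high and the leaves are low, so (i) and (ii) hold. Let $B=X\cup Y$. The set $X$ is a clique of $x$ nodes, each joined to all centers. For each star, $Y$ contains $\delta-1$ nodes that are joined to all leaves of this star. Finally, we put an $x$-regular graph on $Y$. This is possible since $|Y|=(d+1)(x+d-1)$ exceeds $x$ and is even if $x$ is odd. The resulting graph is connected and $\delta$-regular.

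If a leaf is empty, a blue agent gets a score of at most $\mu$ there. Every blue agent has a red neighbor, so her current score is at least $\mu$. If a center is empty, an agent on $X$ has $x$ blue and $d$ red agents in her closed neighborhood, both before and after jumping. An agent on $Y$ has $x+1$ blue and $d$ red agents, both before and after jumping. This proves~(iii).

\smallskip\noindent\emph{Case $\mu>1$.}
Here $1\le k\le\delta-2$. Let $Q$ be a clique of $\delta-1$ nodes together with a node $\ell$ that is joined to $k$ of them. Let $q=\max\{k,2\}\le\delta-1$. We start from a graph $Q^*$, specified below, and let $R$ consist of $q$ disjoint copies of $Q^*$. For every node $w$ of $Q^*$, we add $\delta-\deg_{Q^*}(w)$ nodes to a set $Y\subseteq B$ and join each of them to all $q$ copies of $w$. Then we put a $(\delta-q)$-regular graph on $Y$.
\begin{enumerate}
\item[(a)] If $k\in\{1,\delta-2\}$, then $Q^*$ consists of two disjoint copies of $Q$, and $B=Y$. The number $|Y|=2(3\delta-2-2k)$ is even and exceeds $\delta$. If the resulting graph is disconnected, we keep one component. It contains at least $q\ge2$ copies of $Q$.
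\item[(b)] If $2\le k\le\delta-3$, then $q=k$, and $Q^*$ is the disjoint union of $Q$ and a clique of $k+1$ nodes. Let $w^*$ be a node of the latter clique. We modify the construction by adding no nodes to $Y$ for $\ell$, and one node fewer for $w^*$. Instead, we add to $R$ a node $\ell^*$ that is joined to the $k$ copies of $w^*$. We also add to $B$ a clique $X$ of $\delta-k$ nodes, each joined to $\ell^*$ and to the $k$ copies of $\ell$. Now $|Y|=2\delta-3-k+(k+1)(\delta-k)$, which exceeds $\delta-k$ and is even if $\delta-k$ is odd. The graph is connected, and its only active low nodes are the copies of $\ell$.
\end{enumerate}
In both subcases, the graph is $\delta$-regular and the high nodes are the neighbors in $R$ of the copies of $\ell$. Thus, (i) and (ii) hold.

We verify~(iii). An agent on $Y$ has score $\min\{\delta-q+1,\mu q\}\ge2$ if she is not adjacent to the vacancy, and score $\min\{\delta-q+1,\mu(q-1)\}\ge1$ if she is.

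Suppose that the vacancy is high. A blue agent gets a score of at most $2$ by a long jump and at most $1$ by a short jump, so no agent on $Y$ improves. The agents on $X$ are not adjacent to the vacancy and have score $\min\{\delta-k,\mu(k+1)\}\ge2$, so they do not improve either.

Suppose that the vacancy is low and active. If $k=1$, it offers a blue agent a score of at most $\mu<2$, and every agent on $Y$ has a score of at least $\mu$. So let $k\ge2$. A long jump from $Y$ yields $\min\{\delta-k+1,\mu k\}$, which is the mover's current score. A short jump from $Y$ is only possible if $k=\delta-2$. It yields at most $2$, while the current score is $\min\{3,\mu(k-1)\}\ge2$. Finally, a jump from $X$ is short, and the mover has score $\min\{\delta-k,\mu k\}$ before and after it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:half}, \ref{thm:integral}, and~\ref{thm:small} show that (1) implies (2). Clearly, (2) implies (3), and (3) implies (4). By Theorem~\ref{thm:trap}, (4) implies (1).
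\end{proof}

\subsection{Two Vacancies and Almost Regular Graphs}

Convergence for integral peaks needs both of our assumptions. With two empty nodes, the FIP fails on a ring for every $\Lambda\ge\frac12$~\cite[Theorem~2.1]{FLMS23}. To show that regularity cannot be relaxed, we use a padding lemma that we also need in Section~\ref{sec:complexity}. A \emph{stub} is a red or blue half-edge attached to a node.

\begin{lemma}\label{lem:padding}
Let $\delta\ge3$ and let $\Gamma$ be a graph in which every node has at least two stubs. Assume that the number of stubs is even or that $\delta$ is odd. In polynomial time, we can extend $\Gamma$ to a connected simple graph by adding nodes of degree $\delta$, occupied by \emph{padding agents}, such that
\begin{enumerate}
\item every stub becomes an edge to a padding agent of its color, and the nodes of $\Gamma$ get no other new edges, and
\item every padding agent has at least $\frac\delta2-1$ padding agents of each color in her closed neighborhood.
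\end{enumerate}
\end{lemma}
\begin{proof}
If the number of stubs is odd, add one node with a padding agent, $\lfloor\frac\delta2\rfloor$ red stubs, and $\lceil\frac\delta2\rceil$ blue stubs. Order the nodes, pair a stub of each node with a stub of the next node, and pair the remaining stubs arbitrarily. For each pair, add a clique of $\delta+1$ nodes, delete one of its edges, and attach the two stubs to the two ends of the deleted edge. Color these two ends like their stubs. Color the rest of the clique so that each color occurs at least $\lfloor\frac{\delta+1}2\rfloor\ge\max\{2,\frac\delta2\}$ times. The closed neighborhood of an agent in the clique misses at most one of its nodes.
\end{proof}

\begin{theorem}\label{thm:almost}
Let $\Lambda=\frac m{m+1}$ for an integer $m\ge1$, and let $\delta\ge m+2$. There is a game with $e=1$ on a graph with degrees $\delta$ and $\delta+1$ that violates the FIP.
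\end{theorem}
\begin{proof}
Take two disjoint edges $\{u_1,\ell_1\}$ and $\{u_2,\ell_2\}$. Give each $u_i$ one blue and $\delta-2$ red stubs, give each $\ell_i$ exactly $m-1$ red and $\delta+1-m$ blue stubs, and apply Lemma~\ref{lem:padding}. Let $u_1$ be empty and let $\ell_1,u_2,\ell_2$ be red. By~\eqref{eq:utility}, the agent on $\ell_1$ improves from $p(\frac m{\delta+1})$ to $p(\frac m\delta)$ by jumping to $u_1$. Then the agent on $u_2$ improves from $p(\frac m{\delta+1})$ to $p(\frac{m+1}{\delta+2})$ by jumping to $\ell_1$. Now $u_2$ is empty, and by symmetry the process continues forever.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}

In this section we prove Theorem~\ref{thm:pspace}. We fix a non-integral peak and reduce from the following problem.

\begin{definition}[\textsc{Token Jumping}]
Given a graph $F$ and two non-empty independent sets $I$ and $J$ of equal size, decide if $I$ can be transformed into $J$ by repeatedly replacing one node by another, such that all intermediate sets are independent.
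\end{definition}

Wrochna~\cite[Proposition~5 of the arXiv version]{W18} proved that this problem is PSPACE-complete on graphs whose bandwidth is bounded by some constant, even if $I$ and $J$ are maximum independent sets. In particular, there is a constant $d_0$ such that it is PSPACE-complete on graphs of maximum degree at most $d_0$.

Token jumps are reversible, whereas every jump of an agent has to be strictly improving. Critical pairs bridge this gap, since a short and a long jump together can move the vacancy between two equally good nodes. We need one critical pair for each color, and the two pairs have to fit together. We call a critical pair $(k,x)$ \emph{tight} if $\mu(x+1)\ge k+1$.

\begin{lemma}\label{lem:pairs}
For arbitrarily large $y$, there are $k$ and $x$ such that $(k,y)$ is tight and $(y,x)$ is critical.
\end{lemma}
\begin{proof}
If $\mu<1$, take any large $k$ and let $y=\lceil\frac{k+1}\mu\rceil-1$ and $x=\lfloor\frac y\mu\rfloor+1$. Then $k+1-\mu\le\mu y<k+1$ and $y<\mu x\le y+\mu$.

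If $\mu>1$, every critical pair is tight. Let $y=\lfloor\mu x\rfloor$ and $k=\lfloor\mu y\rfloor$. We need arbitrarily large $x$ for which neither $\mu x$ nor $\mu y$ is an integer. If $\mu$ is irrational, every $x$ works. Otherwise, let $\mu=\alpha/\beta$ in lowest terms, so $\beta\ge2$. For $x=1+\beta t$, we get $y=\lfloor\mu\rfloor+\alpha t$. The number $\beta$ does not divide $x$, and it does not divide $y$ for at least one of any two consecutive values of $t$.
\end{proof}

\subsection{The Construction}

Fix a tight pair $(k_0,x_0)$, which exists by Lemma~\ref{lem:pairs}. Let $k,y,x$ be as in that lemma. Below, we choose first $y$ and then $\delta$ sufficiently large, independently of the instance.

\begin{definition}\label{def:reduction}
Let $(F,I,J)$ be an instance of \textsc{Token Jumping} with node set $U$ and maximum degree at most $d_0$. Fix $v_0\in I$ and $v^*\in J$. The \emph{core} is obtained from $F$ as follows.
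\begin{itemize}
\item For every $v\in U$, add two nodes $a_v$ and $c_v$ adjacent to $v$. Let $A=\{a_v\mid v\in U\}$, $C=\{c_v\mid v\in U\}$, and $W=U\cup A\cup C$.
\item Let $T=(J\setminus\{v^*\})\cup C$. For every $w\in T$ and $i\in\{1,2\}$, add a \emph{high} node $z_{w,i}$ adjacent to $w$ and a \emph{low} node $\ell_{w,i}$ adjacent to $z_{w,i}$. Let $Z$ be the set of all high and low nodes.
\end{itemize}
Table~\ref{tab:core} assigns to each core node a \emph{scarce color} and a number of stubs of this color. We add stubs of the other color until every core node has degree $\delta$. The number of stubs is even if $\delta$ is even, so Lemma~\ref{lem:padding} yields a connected $\delta$-regular graph together with its padding agents. In the initial profile $\sigma_0$, the node $v_0$ is empty, the nodes in $(I\setminus\{v_0\})\cup C$ are blue, and all other core nodes are red.
\end{definition}

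\begin{table}[h]
\caption{The core nodes. The scores are given up to additive terms that are bounded independently of $y$ and $\delta$.}
\label{tab:core}
\centering
\begin{tabular}{lcccc}
\toprule
node & scarce color & stubs of the scarce color & red score & blue score\\
\midrule
$v\in U$ & blue & $y-1$ & $\mu y$ & $y$\\
$a_v\in A$ & red & $k-1$ & $\mu y$ & $\mu^2y$\\
$c_v\in C$ & red & $x-2$ & $y/\mu$ & $y$\\
high & blue & $x_0$ & $O(1)$ & $O(1)$\\
low & red & $k_0-1$ & $O(1)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

Note that the core contains exactly $|T|$ blue agents. Every core node has at most $d_0+4$ neighbors in the core. Suppose that no padding agent has moved yet, and consider an agent who is on, or jumps to, a core node. The number $N$ of agents of the scarce color in her closed neighborhood exceeds the number of stubs of that color by an amount between $0$ and $d_0+5$. For large $\delta$, her score is therefore exactly $N$ if she has the scarce color, and exactly $\mu N$ otherwise. Since $k=\mu y+O(1)$ and $x=y/\mu+O(1)$, this gives the last two columns of Table~\ref{tab:core}. As $\mu\ne1$, we can choose $y$ so large that the following holds.
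\begin{enumerate}
\item[(P1)] Every score on $W$ is larger than every score on $Z$.
\item[(P2)] The blue scores on $A$ are either all larger or all smaller than all blue scores on $U\cup C$. The red scores on $C$ are either all larger or all smaller than all red scores on $U\cup A$.
\end{enumerate}
A padding agent has a score of at least $\min\{1,\mu\}(\frac\delta2-1)$. For all sufficiently large $\delta$, this exceeds every score in the core. Hence, padding agents never move, and the vacancy stays in the core. Agents who are too content to move are used for the same purpose in~\cite{FLMS23}.

\subsection{Correctness}

We call a profile \emph{reachable} if improving jumps lead to it from $\sigma_0$. By (P1), no agent jumps from $W$ to $Z$. So $Z$ never contains a blue agent. Moreover, once the vacancy is in $Z$, it stays there, and the agents on $W$ do not move again. The set $Z$ tests whether the target has been reached.

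\begin{lemma}\label{lem:test}
In every reachable NE, the vacancy is in $Z$ and all nodes of $T$ are blue. Conversely, a reachable profile in which all nodes of $T$ are blue and the vacancy is a low node is a NE.
\end{lemma}
\begin{proof}
If the vacancy is in $W$, then by (P1) every agent on $Z$ has an improving jump. So let the vacancy be in $Z$, and suppose that some $w\in T$ is red. Then a red agent on $z_{w,1}$ or $z_{w,2}$ has score $\mu x_0$. There are three cases.
\begin{itemize}
\item The vacancy is a high node whose neighbor in $T$ is red. Then the agent on the adjacent low node can improve from $k_0$ to $\mu x_0$.
\item The vacancy is a high node whose neighbor in $T$ is blue. Then the agent on $z_{w,1}$ can improve to $\mu(x_0+1)$.
\item The vacancy is a low node. Then one of $z_{w,1}$ and $z_{w,2}$ is not adjacent to it, and the agent on this node can improve to $k_0+1$.
\end{itemize}
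For the converse, a jump to the vacancy gives an agent from $Z$ a score of at most $k_0+1$. The agents on low nodes already have score $k_0+1$, and those on high nodes have score $\mu(x_0+1)\ge k_0+1$. No other agent wants to jump to $Z$.
\end{proof}

For a profile $\sigma$, let $I(\sigma)$ be the set of nodes of $U$ that are blue or empty. So the vacancy acts as one of the tokens, and $I(\sigma_0)=I$.

\begin{lemma}\label{lem:complete}
If $I$ can be transformed into $J$, then a NE is reachable.
\end{lemma}
\begin{proof}
Call a reachable profile $\sigma$ \emph{standard} if the vacancy is in $U$, all of $A$ is red, all of $C$ is blue, and $I(\sigma)$ is independent. The profile $\sigma_0$ is standard. Let $\sigma$ be standard with vacancy $v$. We describe two operations that lead to standard profiles.

\emph{Selecting a token.} Let $u\in I(\sigma)\setminus\{v\}$. The blue agent on $c_u$ has $x$ red neighbors, namely $x-2$ padding agents and two agents on high nodes. She jumps to $v$ and improves her score from $\mu x$ to $y+1$. Now the blue agent on $u$ has score $y$. She jumps to $c_u$ and improves to $\mu x$. Afterward, $I(\sigma)$ is unchanged and the vacancy is $u$.

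\emph{Moving the selected token.} Let $u\in U\setminus I(\sigma)$ have no neighbor in $I(\sigma)\setminus\{v\}$. The red agent on $a_v$ jumps to $v$ and improves her score from $k$ to $\mu y$. Then the red agent on $u$ jumps to $a_v$ and improves from $\mu y$ to $k+1$. Afterward, $u$ has replaced $v$ in $I(\sigma)$.

With these operations, we reach a standard profile with $I(\sigma)=J$ and vacancy $v^*$. Now all nodes of $T$ are blue. By (P1), an agent on a low node has an improving jump to $v^*$, and by Lemma~\ref{lem:test} this jump leads to a NE.
\end{proof}

For the other direction, we view a token jump as a removal followed by an addition, as in~\cite{KMM12}.

\begin{lemma}\label{lem:sound}
If a NE is reachable, then $I$ can be transformed into $J$.
\end{lemma}
\begin{proof}
Fix a sequence of improving jumps from $\sigma_0$ to a NE. By Lemma~\ref{lem:test}, the $|T|$ blue agents of the core end up exactly on $T$. So at the end, as at the start, no blue agent is on $A$ and no red agent is on $C$. We claim that this holds at all times. By (P1) and (P2), a blue agent either cannot enter $A$ or cannot leave it. Likewise, a red agent either cannot enter $C$ from $U\cup A$ or cannot leave $C$. A red agent who enters $C$ from $Z$ never moves again. This proves the claim.

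Consider the initial part of the sequence in which the vacancy is in $W$. We show by induction that $I(\sigma)$ stays independent during this part. Blue agents only jump within $U\cup C$, which does not change $I(\sigma)$. Red agents only jump within $U\cup A$, and when they do, all of $C$ is blue. At such a moment, a red agent on $u\in U$ has score $\mu(y+t)$, where $t$ is the number of blue neighbors of $u$ in $U$. There are four kinds of red jumps.
\begin{itemize}
\item A jump within $A$ does not change $I(\sigma)$.
\item A jump within $U$ is not improving. The vacancy belongs to the independent set $I(\sigma)$, so it only offers the score $\mu y$.
\item A jump from $A$ to $U$ removes one node from $I(\sigma)$.
\item A jump from $u\in U$ to $A$ adds $u$ to $I(\sigma)$. It yields a score of at most $k+1$, so $\mu(y+t)<k+1\le\mu(y+1)$, since $(k,y)$ is tight. Hence, $t=0$. Before the jump, $I(\sigma)$ consists of blue nodes only, so it stays independent.
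\end{itemize}
In this part of the sequence, the vacancy enters $A$ exactly at the removals and leaves $A$ exactly at the additions. So removals and additions alternate, starting with a removal.

In the last profile $\sigma$ of this part, the blue agents are on their final nodes, and hence $J\setminus\{v^*\}\subseteq I(\sigma)$. If $|I(\sigma)|=|J|$, we remove the one node of $I(\sigma)$ outside $J\setminus\{v^*\}$. In either case, we then add $v^*$. This gives an alternating sequence of removals and additions from $I$ to $J$ through independent sets. Each removal together with the next addition is a token jump or changes nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
For fixed $\Lambda$ and $\delta$, only finitely many scores occur, so improving jumps can be recognized in polynomial time even if $\Lambda$ is irrational. We can guess a sequence of improving jumps while storing only the current profile. By Savitch's theorem~\cite{Sav70}, the problem is in PSPACE. The parameters $k_0,x_0,k,y,x$ and the required lower bound $\delta_0$ on $\delta$ depend only on $\Lambda$. Thus, the game in Definition~\ref{def:reduction} can be constructed in polynomial time, and hardness follows from Lemmas~\ref{lem:complete} and~\ref{lem:sound}.
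\end{proof}

Unless $\mathrm{NP}=\mathrm{PSPACE}$, it follows that in the setting of Theorem~\ref{thm:pspace} no polynomial bounds the length of a shortest improving sequence to a NE.

\section{Discussion and Future Work}

We determined for every degree which peaks guarantee convergence on regular graphs with one vacancy. As the degree grows, the two intervals in $S_\delta$ shrink to nothing, and only the integral peaks remain.

\subsection{Comparison with Single-Peaked Swap Schelling Games}

A city with one vacancy is almost as crowded as a city in which agents have to swap. Nevertheless, the two games behave very differently. Swap dynamics converge on all regular graphs exactly if $\Lambda\le\frac12$~\cite{BBLM22}, whereas jump dynamics with one vacancy do so exactly if $\Lambda\in\{\frac12,\frac23,\frac34,\dots\}$. Thus, $\frac12$ is the only peak for which both guarantees hold. In the jump game this guarantee is fragile: already for $\delta=4$, it is lost under an arbitrarily small change of the peak in either direction.

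\subsection{Directions for Future Work}

Theorem~\ref{thm:trap} shows that equilibria may be unreachable, but it does not show that they fail to exist. By Corollary~\ref{cor:existence} and~\cite[Theorem~3.8]{FLMS23}, a game without NE on a $\delta$-regular graph with $e=1$ would need a peak outside $S_\delta$ and, in addition, $\Lambda<\frac12$ or $r<\delta$. We leave open whether such a game exists.

Our positive results hold on toroidal grids, but our negative results use specially constructed graphs. It would be interesting to know if grids allow more convergent peaks. Finally, the role of the integers in our results comes from the linear rule that links the two sides of the peak in the model. One may ask which other single-peaked functions guarantee convergence on regular graphs with one vacancy.

\end{document}
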